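\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of consistent community detection\\ for weighted bipartite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted bipartite networks record how strongly the members of one group relate to those of another. Qing and Wang proved that spectral clustering finds their communities under a block model that prescribes only the means of the weights. Their proof rests on the matrix Bernstein inequality, the Davis--Kahan theorem and a center separation theorem for K-means. We give a short, self-contained proof that uses none of these. The main step compares the noise with a random graph of logarithmic degree, whose spectral norm is at most its largest degree. The same argument handles the degree-corrected model, gives explicit constants and allows unbounded weights.
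\end{abstract}

\noindent\textbf{Keywords:} community detection, weighted bipartite network, spectral clustering, moment comparison.

\section{Introduction}
Many networks join two classes of nodes: customers rate products, senders write to receivers, and insects visit plants. Their edges carry weights, which may be counts, scores or signs. Community detection seeks to divide each class into groups whose members behave alike towards the other class.

The usual theoretical settings for this task are the stochastic block model \cite{HLL} and its degree-corrected version \cite{KN}. The consistency of spectral clustering for such models was studied in \cite{RCY,LR,JY}, among others. For binary directed and bipartite networks, see \cite{RQY,ZA}, and see \cite{Q} for recent work on exact recovery. Qing and Wang \cite{QW} dropped the requirement that edges be binary. They introduced the Bipartite Distribution-Free model (BiDFM) and its degree-corrected version (BiDCDFM), and bounded the errors of two spectral algorithms, BiSC and nBiSC.

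However, their proof depends on three substantial results. The first is the matrix Bernstein inequality \cite{T12}, proved through Lieb's concavity theorem. The second is the Davis--Kahan theorem with an alignment of singular vectors \cite[Lemma 3]{ZA}. The third is a K-means lemma \cite[Lemma 2]{JY} derived from a theorem of Awasthi and Sheffet \cite{AS}. The scheme of \cite{LR,ZA} has an elementary K-means step, but it still needs Davis--Kahan and a difficult concentration theorem. Other routes to concentration use the Golden--Thompson inequality \cite{AW}, a matrix Khintchine inequality \cite{T16}, or a classification of closed walks followed by Gaussian process estimates \cite{BvH}.

We prove both theorems of \cite{QW} from basic linear algebra and Markov's inequality. No result from the references is assumed. The paper contributes in three respects.

(1) Concentration. After scaling and truncation, every moment of a noise entry is dominated by that of a Bernoulli variable. Hence the expected trace exponential of the noise is at most that of a random graph with logarithmic expected degrees. For that graph, bounding the eigenvalues by the largest degree already gives the required rate. The trace exponential is the device of \cite{AW}, and comparison of trace moments with those of a model matrix is the method of \cite{BvH,LvHY}, which are the closest earlier works. We have not seen this Bernoulli comparison used for the purpose. It requires no counting of walks and no noncommutative inequality.

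(2) Perturbation and clustering. We regard K-means as acting on the rows of a spectral projector, so no singular vectors have to be aligned. The ingredients here are known, and each is proved below in a few lines. They are McSherry's projection estimate \cite{M} (see \cite[Section 3]{V}), the isometry invariance of K-means, also used in \cite{ZA}, and the disjoint-ball argument of \cite{RCY} and \cite[Lemma 5.3]{LR}.

(3) Theoretical property. We obtain all four error bounds of \cite{QW} with explicit constants, and three of them improve by a factor equal to the number of clusters. The weights need not be bounded almost surely. We also make explicit a smallness condition that appears in the proofs of \cite{QW} but not in the statements. It can be removed for the row bound of BiSC, and an example shows that the other three bounds are false without it.

Our notation follows \cite{QW}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X'$ for the transpose, $X(k,:)$ for the $k$-th row, and $\sigma_k(X)$ for the $k$-th largest singular value. The set $\mathbb{M}_{n,m}$ consists of the $n\times m$ zero-one matrices with a single $1$ in each row. Logarithms are natural, and a bound with a zero denominator is read as $+\infty$.

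\section{Bipartite Distribution-Free model}
This section recalls the model and the algorithm of \cite{QW}, and then states the concentration lemma and the main theorem. The proofs are in Appendix \ref{appA}.

\subsection{Model}
There are $n_r$ row nodes in $K_r$ nonempty clusters and $n_c$ column nodes in $K_c$ nonempty clusters, with $K_r\le K_c$. The memberships are recorded by $Z_r\in\mathbb{M}_{n_r,K_r}$ and $Z_c\in\mathbb{M}_{n_c,K_c}$. The $k$-th row cluster $\mathcal{C}_{r,k}$ has size $n_{r,k}$, and the extreme sizes are $n_{r,\min}$ and $n_{r,\max}$. Column quantities carry the subscript $c$. Put $N=n_r+n_c$.

\begin{defin}\label{def1}
Let $\rho>0$, and let $P\in\R^{K_r\times K_c}$ have rank $K_r$ and $\max_{k,l}|P(k,l)|=1$. A random matrix $A\in\R^{n_r\times n_c}$ follows BiDFM if its entries are independent and $\E A=\Omega:=\rho Z_rPZ_c'$.
\end{defin}

An estimate $\hat Z_r$ with clusters $\hat{\mathcal{C}}_{r,k}$ is assessed by the criterion of \cite{JY},
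\[
\hat f_r=\min_{\pi}\max_{k}\frac{|\mathcal{C}_{r,k}\,\triangle\,\hat{\mathcal{C}}_{r,\pi(k)}|}{n_{r,k}},
\]
where $\pi$ runs over permutations and $\triangle$ is the symmetric difference. The column error $\hat f_c$ is defined in the same way. A side with only one cluster has error zero.

\subsection{Algorithm}
Let $\Omega=U_r\Lambda U_c'$ be a compact singular value decomposition (SVD). The following standard description (compare \cite{LR,ZA,QW}) is stated so as to serve both models.

\begin{lem}\label{pop}
Let $\Omega=B_rPB_c'$, where each of $B_r,B_c$ has nonzero orthogonal columns, and let $D_r,D_c$ be the diagonal matrices of their column lengths. Then $U_r=B_rD_r^{-1}V_r$ and $U_c=B_cD_c^{-1}V_c$, where $V_r\Lambda V_c'$ is a compact SVD of $D_rPD_c$ and $V_r$ is a $K_r\times K_r$ orthogonal matrix. Moreover,
\[
\sigma_{K_r}(\Omega)\ge\sigma_{K_r}(P)\,\min_kD_r(k,k)\,\min_lD_c(l,l).
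\]
\end{lem}

Under BiDFM, take $B_r=\sqrt\rho Z_r$ and $B_c=\sqrt\rho Z_c$. Then $U_r=Z_rX_r$ and $U_c=Z_cX_c$ for some matrices $X_r,X_c$, and the rows of $X_r$ are orthogonal with lengths $n_{r,k}^{-1/2}$. Set $\delta_c=\min_{k\ne l}\|X_c(k,:)-X_c(l,:)\|$.

\emph{K-means} with $m$ clusters on a matrix $S\in\R^{n\times d}$ returns any minimizer $(\hat Z,\hat X)$ of $\|\bar Z\bar X-S\|_F$ over $\bar Z\in\mathbb{M}_{n,m}$ and $\bar X\in\R^{m\times d}$.

\medskip
\noindent\textbf{Algorithm 1 (BiSC).} Form $\hat U_r$ and $\hat U_c$ from $K_r$ leading orthonormal left and right singular vectors of $A$. Obtain $\hat Z_r$ by K-means on $\hat U_r$ with $K_r$ clusters, and $\hat Z_c$ by K-means on $\hat U_c$ with $K_c$ clusters.

\subsection{The consistency of BiSC under BiDFM}
Write $W=A-\Omega$ and $\tau=\max_{i,j}|W(i,j)|$. Let $\gamma$ be $\max_{i,j}\Var(A(i,j))/\rho$, or any finite upper bound for it.

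\begin{assum}\label{as1}
$\gamma\rho\max(n_r,n_c)\ge\tau^2\log N$.
\end{assum}

Since $\tau$ depends on $A$, this assumption is an event. We bound the probability that it holds while the conclusion fails. This includes the case, treated by Bernstein's inequality in \cite{QW}, in which it holds almost surely.

\begin{lem}\label{conc}
Let $W\in\R^{n_r\times n_c}$ have independent centered entries whose variances sum to at most $v$ in every row and every column, and let $\tau=\max_{i,j}|W(i,j)|$. For every $\alpha>0$,
\[
\mathbb{P}\Big(\tau^2\log N\le v\ \text{ and }\ \|W\|>(\alpha+5)\sqrt{v\log N}\Big)\le N^{-\alpha-1}.
\]
\end{lem}

This lemma is the only probabilistic step in the main result, which is Theorem 1 of \cite{QW} in explicit form. Put
\[
C_\alpha=128(\alpha+5)^2,\qquad
\eta=\frac{\gamma\max(n_r,n_c)\log N}{\sigma_{K_r}^2(P)\,\rho\,n_{r,\min}n_{c,\min}}.
\]

\begin{thm}\label{main1}
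Under BiDFM, let $\alpha>0$. Outside an event of probability at most $N^{-\alpha-1}=o(N^{-\alpha})$, Assumption \ref{as1} implies that BiSC satisfies
\[
\hat f_r\le C_\alpha\frac{K_r^2\,n_{r,\max}}{n_{r,\min}}\,\eta,
\qquad
\min(\hat f_c,1)\le C_\alpha\frac{K_r}{\delta_c^2\,n_{c,\min}}\,\eta.
\]
\end{thm}

\begin{rem}\label{scope}
The row bound is that of \cite{QW}. The column bound there is printed as $\hat f_c=O(K_rK_c\eta/(\delta_c^2n_{c,\min}))$, and its proof takes the bound to be small, as \cite[Lemma 2]{JY} requires. Theorem \ref{main1} bounds $\hat f_c$ itself, without the factor $K_c$, as soon as its right side is below $1$. Some such restriction is necessary: Example \ref{counter} shows that the printed bound can fail when it is large. If $n_{c,\max}/n_{c,\min}=O(1)$, the printed bound follows from ours without restriction, because $\hat f_c\le n_c/n_{c,\min}=O(K_c)$.
\end{rem}

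\begin{Ex}
For \textbf{Bernoulli} weights, $\tau\le1$ and we may take $\gamma=1$. Assumption \ref{as1} then holds surely if $\rho\max(n_r,n_c)\ge\log N$.
\end{Ex}

\begin{Ex}
For \textbf{Normal} weights of variance $\sigma_A^2>0$, we have $\gamma=\sigma_A^2/\rho$, and $\tau$ has no almost sure bound. A union bound gives $\tau^2\le2(\alpha+3)\sigma_A^2\log N$ except with probability at most $N^{-\alpha-1}$. So if $\max(n_r,n_c)\ge2(\alpha+3)\log^2N$, both bounds of Theorem \ref{main1} hold with probability at least $1-2N^{-\alpha-1}$.
\end{Ex}

\section{Bipartite Degree-Corrected Distribution-Free model}
We now let degrees vary within a cluster. The proof, in Appendix \ref{appB}, needs one more elementary inequality.

\subsection{Model and algorithm}
Let $\theta_r\in\R^{n_r}$ have positive entries, with extremes $\theta_{r,\min}$ and $\theta_{r,\max}$, and put $\Theta_r=\mathrm{diag}(\theta_r)$. We use the same notation for columns.

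\begin{defin}
With $P$ as in Definition \ref{def1}, $A$ follows BiDCDFM if its entries are independent and $\E A=\Omega:=\Theta_rZ_rPZ_c'\Theta_c$.
\end{defin}

A subscript $*$ on a matrix means that its nonzero rows are scaled to unit length. Lemma \ref{pop}, with $B_r=\Theta_rZ_r$ and $B_c=\Theta_cZ_c$, gives $U_{r,*}=Z_rV_r$ and $U_{c,*}=Z_cV_{c,*}$. Set
\[
\delta_{c,*}=\min_{k\ne l}\|V_{c,*}(k,:)-V_{c,*}(l,:)\|,\qquad m_{V_c}=\min_k\|V_c(k,:)\|.
\]
In \cite{QW} one symbol stands for both $V_c$ and $V_{c,*}$, which coincide when $K_r=K_c$. Our definitions follow the roles that $\delta_{c,*}$ and $m_{V_c}$ play in the proof there.

\medskip
\noindent\textbf{Algorithm 2 (nBiSC).} Proceed as in BiSC, but run K-means on $\hat U_{r,*}$ and $\hat U_{c,*}$.

\subsection{The consistency of nBiSC under BiDCDFM}
Let $\gamma_*$ satisfy $\Var(A(i,j))\le\gamma_*\theta_r(i)\theta_c(j)$ for all $i,j$, and put
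\[
v_*=\gamma_*\max\big(\theta_{r,\max}\|\theta_c\|_1,\ \theta_{c,\max}\|\theta_r\|_1\big),\qquad
\eta_*=\frac{v_*\log N}{\theta_{r,\min}^2\theta_{c,\min}^2\,\sigma_{K_r}^2(P)\,n_{r,\min}n_{c,\min}}.
\]

\begin{assum}\label{as2}
$v_*\ge\tau^2\log N$.
\end{assum}

\begin{thm}\label{main2}
Under BiDCDFM, let $\alpha>0$. Outside an event of probability at most $N^{-\alpha-1}$, Assumption \ref{as2} implies that nBiSC satisfies
\[
\min(\hat f_r,1)\le2C_\alpha\frac{K_r\,\theta_{r,\max}^2n_{r,\max}}{\theta_{r,\min}^2n_{r,\min}}\,\eta_*,
\qquad
\min(\hat f_c,1)\le4C_\alpha\frac{K_r\,\theta_{c,\max}^2n_{c,\max}}{\delta_{c,*}^2m_{V_c}^2\theta_{c,\min}^2n_{c,\min}}\,\eta_*.
\]
\end{thm}

These are the rates of \cite[Theorem 2]{QW}, divided by $K_r$ and $K_c$ respectively, and Remark \ref{scope} applies to both. The next example, verified in Appendix \ref{appC}, explains the three minima with $1$. It is not used in the proofs of the theorems.

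\begin{Ex}\label{counter}
Let $\xi_0,\dots,\xi_n$ be independent uniform signs and
\[
A=\begin{bmatrix}\rho&\cdots&\rho&\xi_0\\ \xi_1&\cdots&\xi_n&\rho\end{bmatrix}.
\]
This follows BiDFM with $Z_r=P=I_2$ and column clusters of sizes $n$ and $1$. It also follows BiDCDFM with all degree parameters equal to $\sqrt\rho$. Here $\tau=1$ and $\gamma=\gamma_*=1/\rho$, both assumptions hold, and $\eta=\eta_*=(n+1)\log(n+3)/\rho^2$. Take $\rho=n^{1/4}$ for BiSC and $\rho=n^{3/4}$ for nBiSC. In both cases the column bound is $O(\sqrt n\log n)$, yet $\hat f_c\ge n/4$ with probability tending to one. Transposing $A$ gives the same conclusion for the row bound of nBiSC.
\end{Ex}

\section{Discussion}
Assumptions \ref{as1} and \ref{as2} say that, in suitable units, the noise entries are at most $1$ while their variances sum to at most $\log N$ in each row and column. In these units the required norm bound is $O(\log N)$, and a random graph with expected degrees at most $\log N$ meets it through its degrees alone. This is why the theorems of \cite{QW} need no matrix concentration theory. Our argument keeps their logarithmic factor. For bounded weights, the deeper estimates of \cite{BvH,LvHY} are sharper than Lemma \ref{conc} in this respect, and it would be interesting to have an equally short proof of them.

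\appendix
\section{Proof of theoretical results for BiSC}\label{appA}
Throughout the appendices, $K=K_r$.

\subsection{Proof of Lemma \ref{pop}}
\begin{proof}
The matrices $\Gamma_r=B_rD_r^{-1}$ and $\Gamma_c=B_cD_c^{-1}$ have orthonormal columns, and $\Omega=\Gamma_r(D_rPD_c)\Gamma_c'$. So the compact SVDs of $\Omega$ are exactly the products $(\Gamma_rV_r)\Lambda(\Gamma_cV_c)'$, where $V_r\Lambda V_c'$ is a compact SVD of $D_rPD_c$. This matrix has $K$ rows and rank $K$. Hence $V_r$ is orthogonal and $\sigma_K(\Omega)=\min_{\|x\|=1}\|D_cP'D_rx\|$. Bounding the effect of each of the three factors from below gives the inequality.
\end{proof}

\subsection{Proof of Lemma \ref{conc}}
\begin{proof}
If $v=0$, then $W=0$ almost surely. Otherwise rescale $W$ so that $v=\log N$. The condition $\tau^2\log N\le v$ then says that $W$ equals its truncation $T$, defined by $T(i,j)=W(i,j)\mathbf{1}\{|W(i,j)|\le1\}$.

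Let $G$ have independent Bernoulli entries with means $q_{ij}=\min(1,\E W(i,j)^2)$. Then
\begin{equation}\label{mom}
|\E\,T(i,j)^p|\le q_{ij}=\E\,G(i,j)^p\qquad\text{for every integer }p\ge1.
\end{equation}
Indeed, the left side is at most $1$. For $p\ge2$ we have $|T(i,j)|^p\le W(i,j)^2$. For $p=1$ we have $\E W(i,j)=0$ and $|T(i,j)-W(i,j)|\le W(i,j)^2$.

Form the symmetric $N\times N$ matrices
\[
\bar T=\begin{bmatrix}0&T\\T'&0\end{bmatrix},\qquad \bar G=\begin{bmatrix}0&G\\G'&0\end{bmatrix}.
\]
The trace $\tr\bar T^p$ is a polynomial in the entries of $T$ with nonnegative coefficients. By independence and \eqref{mom}, $\E\tr\bar T^p\le\E\tr\bar G^p$. Both matrices are bounded, so we may divide by $p!$ and sum to get $\E\tr e^{\bar T}\le\E\tr e^{\bar G}$.

Now $\|T\|$ is an eigenvalue of $\bar T$, while no eigenvalue of $\bar G$ exceeds the largest of its row sums $d_1,\dots,d_N$. Each $d_x$ is a sum of independent Bernoulli variables whose means $q$ total at most $\log N$, so $\E e^{d_x}=\prod(1+(e-1)q)\le N^{e-1}\le N^2$. Therefore
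\[
\E e^{\|T\|}\le\E\tr e^{\bar T}\le\E\tr e^{\bar G}\le N\sum_{x=1}^N\E e^{d_x}\le N^4.
\]
Markov's inequality gives $\mathbb{P}(\|T\|>(\alpha+5)\log N)\le N^{-\alpha-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
We first prove two deterministic lemmas. When the subscript $r$ or $c$ is omitted, a statement applies to either side.

\begin{lem}\label{proj}
If $\Omega$ has rank $K$, then $\varepsilon:=\|\hat U\hat U'-UU'\|_F$ satisfies $\varepsilon^2\le8K\|W\|^2/\sigma_K^2(\Omega)$.
\end{lem}
\begin{proof}
By transposition it suffices to treat rows. Put $\Pi=I-\hat U_r\hat U_r'$. Then $\|\Pi A\|=\sigma_{K+1}(A)\le\|W\|$ by the min-max principle, since $A$ and $W$ agree on the kernel of $\Omega$, which has codimension $K$. Hence $\|\Pi\Omega\|\le2\|W\|$, and each of the $K$ columns of $\Pi U_r=\Pi\Omega U_c\Lambda^{-1}$ has length at most $2\|W\|/\sigma_K(\Omega)$. Finally, $\varepsilon^2=2K-2\|\hat U_r'U_r\|_F^2=2\|\Pi U_r\|_F^2$.
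\end{proof}

\begin{lem}\label{km}
Let $Z\in\mathbb{M}_{n,m}$ have clusters $\mathcal{C}_k$ of sizes $n_k\ge1$, and let $X$ have rows $x_1,\dots,x_m$. Let $\hat f$ be the error of K-means with $m$ clusters on a matrix $S$ with $\|S-ZX\|_F\le\zeta$. If the open balls with centers $x_k$ and radii $t_k$ are disjoint and $4\zeta^2<\min_kn_kt_k^2$, then
\[
\hat f\le\frac{4\zeta^2}{n_{\min}\min_kt_k^2}.
\]
In particular, with $\delta=\min_{k\ne l}\|x_k-x_l\|$, we always have $\min(\hat f,1)\le16\zeta^2/(\delta^2n_{\min})$.
\end{lem}
\begin{proof}
Optimality gives $\|\hat Z\hat X-S\|_F\le\zeta$, so $\|\hat Z\hat X-ZX\|_F\le2\zeta$. Call a node of $\mathcal{C}_k$ \emph{bad} if its fitted center lies outside the $k$-th ball, and let $b_k$ count these nodes. Then $\sum_kb_kt_k^2\le4\zeta^2$, so $b_k<n_k$ for every $k$. Thus each of the $m$ disjoint balls contains one of the $m$ fitted centers, and hence exactly one. Under this matching only bad nodes are mislabeled, so $\hat f\le\sum_kb_k/n_{\min}$, which gives the first bound. The second is trivial if its right side is at least $1$, and otherwise follows by taking $t_k=\delta/2$.
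\end{proof}

We also note that if $(\hat Z,\hat X)$ solves K-means on $S$ and $Q'Q=I$, then $(\hat Z,\hat XQ')$ solves K-means on $SQ'$. Indeed, for all $\bar Z,\bar X$,
\begin{equation}\label{iso}
\|\bar Z\bar X-SQ'\|_F\ge\|\bar Z\bar XQ-S\|_F\ge\|\hat Z\hat X-S\|_F=\|\hat Z\hat XQ'-SQ'\|_F.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main1}]
Lemma \ref{pop} gives $\sigma_K^2(\Omega)\ge\rho^2\sigma_K^2(P)n_{r,\min}n_{c,\min}$. Apply Lemma \ref{conc} with $v=\gamma\rho\max(n_r,n_c)$, and then Lemma \ref{proj}. Outside an event of probability at most $N^{-\alpha-1}$, Assumption \ref{as1} implies, on both sides,
\begin{equation}\label{eps}
16\varepsilon^2\le C_\alpha K\eta.
\end{equation}
By \eqref{iso}, $\hat Z$ is a K-means solution for $\hat U\hat U'$. This matrix is at distance $\varepsilon$ from $UU'=Z(XU')$, and the rows of $XU'$ have the same mutual distances as those of $X$. So Lemma \ref{km} applies with $\zeta=\varepsilon$.

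For columns, it gives $\min(\hat f_c,1)\le16\varepsilon^2/(\delta_c^2n_{c,\min})$, and \eqref{eps} yields the claim.

For rows, the centers are at distances $(n_{r,k}^{-1}+n_{r,l}^{-1})^{1/2}$, so the radii $t_k=1/(2\sqrt{n_{r,k}})$ give disjoint balls. If $16\varepsilon^2<1$, the lemma gives $\hat f_r\le16\varepsilon^2n_{r,\max}/n_{r,\min}$. Otherwise we use $\hat f_r\le n_r/n_{r,\min}\le Kn_{r,\max}/n_{r,\min}$. In either case $\hat f_r\le16\varepsilon^2Kn_{r,\max}/n_{r,\min}$, and \eqref{eps} finishes the proof.
\end{proof}

\section{Proof of theoretical results for nBiSC}\label{appB}
\begin{proof}[Proof of Theorem \ref{main2}]
The variances in each row and column sum to at most $v_*$, and $D(k,k)\ge\theta_{\min}\sqrt{n_{\min}}$ on both sides. So Lemmas \ref{pop}--\ref{proj} give \eqref{eps} as before, with $\eta_*$ and Assumption \ref{as2} in place of $\eta$ and Assumption \ref{as1}.

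Let $m_V$ be the least row length of $V$, and $\delta_*$ the least distance between two rows of $V_*$. We may assume that both are positive. By Lemma \ref{pop}, for $i\in\mathcal{C}_k$ the $i$-th row of $U$, and hence of $UU'$, has length
\[
\frac{\theta(i)\|V(k,:)\|}{D(k,k)}\ge\mu:=\frac{\theta_{\min}m_V}{\theta_{\max}\sqrt{n_{\max}}}.
\]
For row vectors $x$ and $y$, including $x=0$, the triangle inequality gives
\[
\|y\|\,\|x_*-y_*\|\le\big\|\,\|y\|x_*-x\big\|+\|x-y\|\le2\|x-y\|.
\]
Since $\hat U_*\hat U'$ and $U_*U'=Z(V_*U')$ are the row normalizations of $\hat U\hat U'$ and $UU'$, they are therefore at Frobenius distance at most $2\varepsilon/\mu$. By \eqref{iso}, $\hat Z$ is a K-means solution for $\hat U_*\hat U'$, so Lemma \ref{km} gives
\[
\min(\hat f,1)\le\frac{64\varepsilon^2}{\mu^2\delta_*^2n_{\min}}\le4C_\alpha\frac{K\theta_{\max}^2n_{\max}}{\delta_*^2m_V^2\theta_{\min}^2n_{\min}}\,\eta_*.
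\]
This is the column bound. For rows, $V_r$ is orthogonal, so $m_V=1$ and $\delta_*^2=2$.
\end{proof}

\section{Verification of Example \ref{counter}}\label{appC}
We work on the event $|\xi_0+\dots+\xi_n|\le n^{2/3}$, whose probability tends to one by Chebyshev's inequality. Put $a=(n\rho^2+1)^{-1/2}$, $b=(n+\rho^2)^{-1/2}$ and $S=A'\,\mathrm{diag}(a,b)$. The two columns of $S$ are unit vectors with inner product at most $n^{-1/3}$ in absolute value, and they span the row space of $A$. Hence $\hat U_c=SR$ for a $2\times2$ matrix $R$ whose singular values tend to $1$.

The first $n$ rows of $S$ equal $s_\pm=(\rho a,\pm b)$ according to the sign of $\xi_j$, and the last row is $(\xi_0a,\rho b)$. Let $y_\pm$ and $y_0$ be the corresponding rows of the input to K-means, and put $d=\|y_+-y_-\|$.
\begin{itemize}
\item For BiSC with $\rho=n^{1/4}$, the distance $d$ has order $n^{-1/2}$ and $\|y_0-y_+\|=O(n^{-1/4})$.
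\item For nBiSC with $\rho=n^{3/4}$, we have $\|y_0-y_+\|\le2$. Also, $d$ is at least the sine of the angle between $y_+$ and $y_-$. This sine equals $2\rho ab|\det R|/(\|s_+R\|\|s_-R\|)$, which has order $n^{-1/4}$.
\end{itemize}
In both cases the centers $y_+$ and $y_-$ achieve a squared K-means cost of at most $\|y_0-y_+\|^2=O(\sqrt n)\,d^2$.

For large $n$, a cluster containing at least $3n/4$ of the first $n$ nodes contains at least $n/5$ disjoint pairs of opposite signs. Each pair costs at least $d^2/2$, so such a clustering is not optimal. Both estimated clusters therefore contain at least $n/4$ of the first $n$ nodes. One of them must be matched with the true cluster of size $1$, and so $\hat f_c\ge n/4$. \qed

\end{document}
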